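# Algebraic Machine Learning beyond semilattices: Which algebras can learn by decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning (AML) encodes a task as axioms of a semilattice and generalizes by keeping a few subdirectly irreducible components, or atoms, of the freest model. Its proponents conjectured that the method rests on subdirect decomposition and not on semilattices. Here, we test this conjecture on the varieties generated by a finite algebra. For every such variety that differs from semilattices in its idempotent identities, including those of groups, rings, modules and lattices, we classify the number of examples needed to learn an atom over $n$ constants. It is either exponential or $\Theta(n^c)$, where the integer $c$ is the supernilpotence class of the centralizers of monoliths. In the polynomial case, either the freest model already generalizes, so decomposition is unnecessary, or deciding whether the axioms have a model is NP-hard. Unless P = NP, decomposition is therefore both useful and tractable only in algebras that resemble semilattices. For those algebras, we show that intermediate growth occurs and that polynomial learnability is undecidable.

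## Introduction

Martin-Maroto, Abderrahaman, Méndez and de Polavieja [1] proposed learning by algebraic decomposition. Data are written as equations and negated equations in a semilattice. The freest model of the equations does not generalize, but small sets of its atoms do, and the Sparse Crossing algorithm finds such sets. They end with the hypothesis that the mechanism is subdirect decomposition itself, so that other algebras should serve as well. Later work has strengthened the experimental case for AML, still using semilattices [2].

Subdirect decomposition exists in every variety, so the hypothesis can be examined mathematically. We ask when atoms can be learned from few examples, when they are needed, and when the axioms can be processed efficiently.

The closest earlier results concern whether subdirectly irreducible algebras have bounded size. Freese and McKenzie characterized this for finitely generated congruence modular varieties [3, Chapter 10]. Hobby and McKenzie extended the characterization to the class studied here [4, Chapter 10], and McKenzie proved it undecidable in general [5]. These results do not decide learnability, since atoms of unbounded size can be easy to learn. Quantitative results are known for the size of free algebras [6, 7] and for the number of all finitely generated models [8], but atoms can be far less numerous than models. The centralizer condition that we arrive at appears in [9] as a sufficient condition for an algorithm.

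On the computational side, solving equations inside one fixed algebra is hard for lattices [10] and already for nonabelian nilpotent groups [11, 12]. In AML the model ranges over a whole variety, and the boundary turns out to be different.

## Results

### Atoms in an arbitrary algebra

Let $A$ be a finite algebra with at least two elements and $\mathcal V$ the variety it generates. Let $F_n$ be the free algebra of $\mathcal V$ over a set $C$ of $n$ *constants*.

We keep the vocabulary of [1]. A *duple* is a pair of terms, read as an equation. A *model* is a congruence of $F_n$, and the duples it contains are positive in it. The *freest model* of a set $R^+$ of duples is the congruence $\mathrm{Cg}(R^+)$ that they generate. An *atom* is a congruence with a subdirectly irreducible quotient. Every model is an intersection of atoms.

For semilattices, $a\le b$ is the duple $(a\odot b,b)$, and the atoms correspond to the nonempty proper subsets of $C$, as in [1].

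We write $\mathrm{at}(n)$ for the number of atoms and $d(n)$ for their VC dimension as sets of duples. Suppose that $m$ duples are drawn independently from any distribution and labeled by a target model. With probability $1-\delta$, every intersection of at most $Z$ atoms that fits the examples has error at most

$$\frac{Z\ln(\mathrm{at}(n)+1)+\ln(1/\delta)}{m}\tag{1}$$

by Occam's razor [13]. Conversely, every learner needs $\Omega(d(n)/\varepsilon)$ examples in the worst case to reach error $\varepsilon$, even if the target is a single atom [14].

### What AML asks of an algebra

Three properties of semilattices underlie the method:

- **Atoms generalize.** The dimension $d(n)$ is bounded by a polynomial.
- **Decomposition is needed.** There is no polynomial $p$ such that the freest model of the positive examples has expected error at most $p(n)/m$ for all targets and distributions.
- **Consistency is tractable.** One can decide in polynomial time whether given positive and negative duples have a model. Sparse Crossing does this when it builds its dual.

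We call $A$ *semilattice-like* if every finite system of identities satisfied by idempotent terms of $A$ can also be satisfied by semilattice terms. No algebra with group, quasigroup or lattice operations is semilattice-like, whatever other operations it has. More generally, no algebra in a congruence modular variety is.

### How many examples an atom needs

A subdirectly irreducible algebra has a least nonzero congruence, its *monolith*. Let $c(A)$ be the least $c\ge1$ such that $\mathcal V$ is congruence modular and, in every subdirectly irreducible quotient of a subalgebra of $A$, the centralizer of the monolith is $c$-supernilpotent. Put $c(A)=\infty$ if there is no such $c$. For groups, $c$-supernilpotent means nilpotent of class at most $c$.

For every finite algebra that is not semilattice-like we prove (**Supplementary Section 3, Theorem 9**):

$$\begin{aligned}
c(A)=c<\infty&\quad\Longrightarrow\quad d(n)=\Theta(n^c)\ \text{ and }\ \log\mathrm{at}(n)=\Theta(n^c),\\
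c(A)=\infty&\quad\Longrightarrow\quad d(n)\ge2^{\Omega(n)}.
\end{aligned}\tag{2}$$

In the first case, learning one atom at fixed confidence takes $\Theta(n^c/\varepsilon)$ examples, and by **Equation 1** any $Z$ atoms that fit $O(Zn^c/\varepsilon)$ examples generalize. In the second case, no method learns even one atom from polynomially many examples. The bounded case of [3, 4] is the level $c=1$.

### When decomposition is both needed and tractable

Suppose that $A$ has finitely many operations and $c(A)<\infty$. There are two possibilities (**Supplementary Section 4, Theorem 12**):

- If $A$ is supernilpotent, consistency is tractable, but the freest model generalizes without being decomposed.
- If $A$ is not supernilpotent, the freest model needs exponentially many examples, but consistency is NP-hard.

Thus, **unless P = NP, every finite algebra with the three properties is semilattice-like**. **Table 1** gives examples.

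| Algebra | $d(n)$ | Decomposition needed | Consistency |
|---|---|---|---|
| Semilattice | $\Theta(n)$ | yes | P |
| Module | $\Theta(n)$ | no | P |
| Nilpotent group of class $c$ | $\Theta(n^c)$ | no | P |
| Lattice, Boolean algebra, $S_3$ | $\Theta(n)$ | yes | NP-hard |
| $S_4$ | $\Theta(n^2)$ | yes | NP-hard |
| $SL(2,3)$ | $2^{\Omega(n)}$ | yes | NP-hard |

**Table 1. Learning in the varieties of some finite algebras.** The exponent for $S_4$ comes from its dihedral subgroup of order 8. The group $SL(2,3)$ is not nilpotent and has a central monolith.

### Algebras that resemble semilattices

The classification cannot be extended effectively to all finite algebras. From a Turing machine we construct a finite, semilattice-like algebra whose dimension is polynomial if the machine halts and exponential otherwise. The same construction gives an algebra with $d(n)=n^{\Theta(\log n)}$, so the gap in **Equation 2** also disappears (**Supplementary Section 5, Theorem 15**).

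## Discussion

The hypothesis of [1] has a statistical part and a computational part. The statistical part holds well beyond semilattices, even when atoms have unbounded size, but it fails for a group of order 24. The computational part is more restrictive. Outside the semilattice-like algebras, wherever atoms generalize and the freest model does not, checking the axioms is already NP-hard.

This indicates where to look for new implementations. For example, the multiplicative semigroup $\{-1,0,1\}$ combines conjunction with parity and has all three properties. The subdirectly irreducible members of its variety are its subalgebras with at least two elements [15], systems of equations over it are tractable [16], and Theorem 10(ii) applies to it.

Our results concern worst-case distributions and varieties generated by a finite algebra. They do not exclude good performance of other algebras on particular data.

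---

# Supplementary Information

**Supplementary Section 1** gives definitions and the published results that we use. **Supplementary Sections 2 and 3** prove the classification. **Supplementary Section 4** studies the freest model and consistency, and **Supplementary Section 5** the semilattice-like algebras. Implied constants depend only on $A$.

## 1 Atoms in a variety

### 1.1 Definitions

The least and greatest congruences are $0$ and $1$, and $\alpha\prec\beta$ means that $\beta$ covers $\alpha$. A *section* of $A$ is a quotient of a subalgebra. In a subalgebra of a product indexed by $X$, we write $\eta_Y$ for the kernel of the projection onto $Y\subseteq X$. The diagonal tuple with value $a$ is $\bar a$, and $[s]=\{1,\dots,s\}$.

**Definition 1. Atoms.** A congruence $\theta$ of a finite algebra is *meet-irreducible* if it has a unique cover $\theta^*$. The atoms are the meet-irreducible congruences of $F_n$. The dimension $d(n)$ is the largest size of a set $J$ of duples all of whose subsets have the form $J\cap\theta$ with $\theta$ an atom.

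Clearly $d(n)\le\log_2\mathrm{at}(n)$. A congruence $\theta$ that is maximal among those omitting a pair $r$ is meet-irreducible, with $\theta^*=\theta\vee\mathrm{Cg}(r)$.

**Definition 2. Centralizers.** The term condition $\mathsf C(\alpha,\beta;\delta)$ says that
$$f(a,\mathbf u)\mathrel\delta f(a,\mathbf v)\ \Longrightarrow\ f(b,\mathbf u)\mathrel\delta f(b,\mathbf v)$$
for all polynomials $f$, whenever $a\mathrel\alpha b$ and $u_i\mathrel\beta v_i$. The largest such $\alpha$ is denoted $(\delta:\beta)$. For meet-irreducible $\theta$ we put $\sigma(\theta)=(\theta:\theta^*)$. For a subdirectly irreducible algebra $S$ with monolith $\mu_S$ we put $\nu_S=(0:\mu_S)$.

**Definition 3. Cubes and forks.** For a congruence $\nu$ of $S$, let $M_k(\nu)\le S^{\{0,1\}^k}$ be generated by the tuples that equal $a$ where $x_i=0$ and $b$ where $x_i=1$, for $i\in[k]$ and $(a,b)\in\nu$. Its members are *cubes*, and $(1,\dots,1)$ is the *top* vertex. A *$k$-fork* of $\nu$ is a pair of cubes that differ exactly at the top.

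For $k\ge2$, the congruence $\nu$ is *$(k-1)$-supernilpotent* if every cube has the following property: if all edges in direction $k$ that avoid the top have equal endpoints, so does the edge at the top [7, 17]. An algebra is supernilpotent if its congruence $1$ is $c$-supernilpotent for some $c$.

### 1.2 Review of basic results

**R1** [3, Chapters 4–6]. In a congruence modular variety, the commutator is symmetric, distributes over joins, and satisfies $[\alpha,\beta]\le\alpha\wedge\beta$. Moreover, $[\alpha,\beta]\le\delta$ if and only if $\mathsf C(\alpha,\beta;\delta)$. Consequently,
$$(\delta:\delta\vee\gamma)=(\delta\wedge\gamma:\gamma).$$
There is a *difference term* $q$, with $q(x,x,y)=y$ and $q(a,b,b)\mathrel{[\theta,\theta]}a$ whenever $a\mathrel\theta b$. A solvable algebra in such a variety has a Mal'cev term.

**R2** [18]. A finite modular lattice has equally many meet-irreducible and join-irreducible elements.

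**R3** [4, Theorems 5.7, 8.5, 9.8]. Each cover $\alpha\prec\beta$ of congruences of a finite algebra has a type from **1** to **5**. The type is **1** or **2** exactly when $\mathsf C(\beta,\beta;\alpha)$. The algebra $A$ is not semilattice-like if and only if types **1** and **5** do not occur in $\mathcal V$. The variety is congruence modular if and only if, in addition, all minimal sets of its finite members have empty tails.

**R4** [4, Chapter 2]. An $(\alpha,\beta)$-minimal set of a finite algebra $E$ has the form $U=e(E)$, for a unary polynomial $e=e\circ e$. Its *traces* are the $\beta|_U$-classes that are not $\alpha|_U$-classes. Their union is the *body*, and the rest of $U$ is the *tail*. If a unary polynomial $f$ does not map $\beta|_U$ into $\alpha$, then $f$ is injective on $U$ and $f(U)$ is a minimal set. The congruence $\beta$ is the transitive closure of $\alpha$ and the squares of all traces. The sets $U/\alpha$ are the $(0,\beta/\alpha)$-minimal sets of $E/\alpha$.

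**R5** [4, Lemma 4.17]. In types **3** and **4**, the body is a single trace $\{0,1\}$. There are polynomials $\wedge,\vee$ preserving $U$ that make $\{0,1\}$ a lattice and satisfy, for $z\in U$,
$$z\wedge z=z\wedge1=1\wedge z=z=z\vee z=z\vee0=0\vee z.$$

**R6** [4, Lemma 4.20]. In type **2**, there is a ternary polynomial $p$ preserving $U$ such that $p(z,z,z)=p(b,b,z)=p(z,b,b)=z$ for $z\in U$ and $b$ in the body. For $b,b'$ in the body, $z\mapsto p(z,b,b')$ permutes $U$.

**R7** [9, Theorem 5.9]. Let $A$ have finitely many operations, a Mal'cev term, and $c(A)<\infty$. Then membership in a subalgebra of a power of $A$, given by generators, is decidable in polynomial time.

### 1.3 Additional results

**Theorem 1.**
i) *Let $B\in\mathcal V$ have at most $n$ generators and let $J$ be a set of pairs of $B$. If all subsets of $J$ but at most one have the form $J\cap\theta$ with $\theta$ meet-irreducible, then $d(n)\ge|J|-1$.*
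ii) *$d(n)\ge n-|A|$.*

*Proof.* (i) Remove one pair from $J$. Each subset of the remainder has two extensions to $J$, and at least one is realized. Pull the pairs and congruences back along a surjection $F_n\to B$.

(ii) Let $S$ be a subdirectly irreducible quotient of $A$ and take $a\ne b$ in $S$. Use $|S|$ constants to name the elements of $S$, and send each other constant $x$ to $a$ or $b$ at will. The kernels are atoms and realize every labeling of the duples $(x,a)$. ∎

The next description of supernilpotence is known in closely related forms [17, 19]. We prove the form that we need.

**Theorem 2.** *Let $\nu$ be a congruence of a finite algebra in a congruence modular variety and let $k\ge2$. Then $\nu$ is $(k-1)$-supernilpotent if and only if it has no $k$-fork. In that case no cover below $\nu$ has type **3** or **4**.*

*Proof.* Suppose that a cover below $\nu$ has type **3** or **4**. By R5, the polynomial $x_1\wedge\dots\wedge x_k$ on a trace gives a cube that is $1$ at the top and $0$ elsewhere. This violates supernilpotence.

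If a cube $u$ violates supernilpotence, then $u$ and $x\mapsto u(x_1,\dots,x_{k-1},0)$ form a fork.

Conversely, let $(u,u')$ be a fork with top values $a\neq b$. The cube $q(u,u',\bar b)$ equals $b$ off the top and $q(a,b,b)$ at the top. It violates supernilpotence unless $q(a,b,b)=b$. In that case $\theta=\mathrm{Cg}(a,b)\le\nu$ satisfies $[\theta,\theta]=\theta$ by R1. Any cover $\delta\prec\theta$ then has type **3** or **4**, and the first paragraph applies. ∎

## 2 Atoms in congruence modular varieties

### 2.1 The upper bound

Call an atom $\eta$ *small* if $F_n/\eta$ is isomorphic to a section of $A$. There are $2^{O(n)}$ small atoms, and every atom above a small atom is small. Their intersection is $0$, because homomorphisms to $A$ separate the elements of $F_n$.

The following is a form of the generalized Jónsson lemma [3, Chapter 10].

**Theorem 3.** *Let $\mathcal V$ be congruence modular. Every atom $\theta$ contains the intersection of a nonempty family of small atoms $\eta_i$ with $\sigma(\eta_i)=\sigma(\theta)$. In particular, $|S/\nu_S|\le|A|$ for every finite subdirectly irreducible $S\in\mathcal V$.*

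*Proof.* Choose $\rho\le\theta$ maximal among intersections of small atoms, and write $\rho=\bigwedge_i\eta_i$ irredundantly. Fix $i$ and put
$$\rho'=\eta_i^*\wedge\bigwedge_{j\ne i}\eta_j.$$
Then $\rho'\wedge\eta_i=\rho$. Irredundancy and modularity give $\rho'\vee\eta_i=\eta_i^*$, so $\rho\prec\rho'$.

The congruence $\rho'$ is again an intersection of small atoms, so $\rho'\not\le\theta$. Hence $\rho'\wedge\theta=\rho$, and modularity gives $\rho'\vee\theta=\theta^*$. By R1,
$$\sigma(\eta_i)=(\rho:\rho')=\sigma(\theta).$$
The last assertion follows from $\eta_i\le\sigma(\eta_i)$. ∎

**Theorem 4.** *If $c(A)=c<\infty$, then $\mathrm{at}(n)\le2^{O(n^c)}$.*

*Proof.* By Theorem 3, there are $2^{O(n)}$ possible centralizers $\sigma$ of atoms, each with at most $|A|$ classes. Fix one, and let $\rho_\sigma$ be the intersection of the small atoms with centralizer $\sigma$. Every atom with centralizer $\sigma$ contains $\rho_\sigma$.

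Choose a representative constant in each $\sigma$-class that meets $C$, and let $r(x)$ be the representative of $x\in C$. For $I\subseteq C$, let $e_I$ be the endomorphism of $F_n$ that fixes the constants in $I$ and sends every other $x$ to $r(x)$.

Suppose that $e_I(t)=e_I(t')$ whenever $|I|\le c$, and let $\eta$ be a small atom with centralizer $\sigma$. We show by induction on $|I|$ that $e_I(t)\mathrel\eta e_I(t')$ for all $I$. If $|I|>c$, choose $J\subseteq I$ of size $c+1$. The tuple
$$\big(e_{(I\setminus J)\cup K}(t)/\eta\big)_{K\subseteq J}$$
belongs to $M_{c+1}(\sigma/\eta)$, and so does the corresponding tuple for $t'$. They agree off the top by induction, and therefore also at the top by Theorem 2. Taking $I=C$ and all $\eta$ gives $t\mathrel{\rho_\sigma}t'$.

For $|I|\le c$, the image of $e_I$ has at most $c+|A|$ generators. Therefore
$$|F_n/\rho_\sigma|\le|F_{c+|A|}|^{(n+1)^c}=2^{O(n^c)}.$$
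Join-irreducible congruences are principal. By R2, at most $|F_n/\rho_\sigma|^2$ atoms contain $\rho_\sigma$. Summing over $\sigma$ finishes the proof. ∎

### 2.2 The lower bound

**Theorem 5.** *Let $S$ be any finite algebra, $\nu$ a congruence with a $k$-fork, $s\ge2$ and $X=[s]^k$. There is $B\le S^X$, containing the diagonal and having at most $ks|S|^2$ generators, such that:*
i) *for each $y\in X$, two elements of $B$ differ exactly at $y$;*
ii) *the projection of $B$ onto any two distinct coordinates is $\nu$.*

*Proof.* For $i\in[k]$, $j\in[s]$ and $(a,b)\in\nu$, take as a generator the tuple that equals $b$ where $x_i=j$ and $a$ elsewhere. These include the diagonal, and (ii) is immediate.

Given $y$, map $X$ to $\{0,1\}^k$ by recording which equalities $x_i=y_i$ hold. Composition with this map takes the generators of $M_k(\nu)$, and hence all cubes, into $B$. Only $y$ is mapped to the top, so a fork gives (i). ∎

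**Theorem 6.** *Let $\mathcal V$ be congruence modular and $S\in\mathcal V$ finite and subdirectly irreducible. If $\nu_S$ has a $k$-fork, $s\ge2$ and $n\ge ks|S|^2$, then $d(n)\ge s^k-1$.*

*Proof.* Write $\mu=\mu_S$ and $\nu=\nu_S$. Since $\nu$ has a fork, it is nonzero and contains $\mu$. Take $B\le S^X$ from Theorem 5, and let $\mu_y=\eta_y^*$ be the preimage of $\mu$ at coordinate $y$. Put
$$\alpha_y=\eta_{X\setminus\{y\}}\wedge\mu_y.$$
By Theorem 5(i), $\eta_{X\setminus\{y\}}\not\le\eta_y$, so modularity gives $\alpha_y\vee\eta_y=\mu_y$. Also $\alpha_y\wedge\eta_y=0$, and hence $0\prec\alpha_y$. Choose a pair $r_y$ generating $\alpha_y$. Since $\alpha_z\le\eta_y$ for $z\ne y$, the join of all the $\alpha_y$ has height $|X|$.

We claim that for $y\ne z$ there is a third minimal congruence $\delta_{yz}$ below $\alpha_y\vee\alpha_z$. Put $\kappa=\eta_y\wedge\eta_z$. The interval $[\kappa,\mu_y\wedge\mu_z]$ has length at most two. The congruence $\alpha_y\vee\alpha_z$ has height two, lies below $\mu_y\wedge\mu_z$, and meets $\kappa$ in $0$. Joining with $\kappa$ is therefore an isomorphism
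$$[0,\alpha_y\vee\alpha_z]\longrightarrow[\kappa,\mu_y\wedge\mu_z],$$
which sends $\alpha_y$ to $\mu_y\wedge\eta_z$ and $\alpha_z$ to $\eta_y\wedge\mu_z$.

By Theorem 5(ii), $B/\kappa$ is the algebra $\nu\le S^2$. As in [3, Chapter 4], let $\Delta$ be its congruence generated by the pairs $((a,a),(b,b))$ with $a\mathrel\mu b$. Its preimage lies in the interval above and differs from $\kappa$. By $\mathsf C(\mu,\nu;0)$, the diagonal is a union of $\Delta$-classes. The images of $\mu_y\wedge\eta_z$ and $\eta_y\wedge\mu_z$ both relate diagonal pairs to nondiagonal ones, so $\Delta$ contains neither. It thus corresponds to the required $\delta_{yz}$. Any two of $\alpha_y,\alpha_z,\delta_{yz}$ have the same join.

Now let $Y\subseteq X$ be nonempty, fix $z\in Y$, and put
$$\delta=\bigvee_{y\notin Y}\alpha_y\ \vee\bigvee_{y\in Y\setminus\{z\}}\delta_{yz}.$$
The height of $\delta$ is at most $|X|-1$, whereas $\delta\vee\alpha_z$ contains every $\alpha_y$. Hence $r_z\notin\delta$. Choose $\theta\ge\delta$ maximal omitting $r_z$. It contains $r_y$ for $y\notin Y$. It omits $r_y$ for $y\in Y\setminus\{z\}$, because $\alpha_y\vee\delta_{yz}\ge\alpha_z$. Theorem 1(i) applies. ∎

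## 3 Varieties that are not congruence modular

Kearnes and Kiss use a tail to build a pentagon in a subalgebra of a square [20]. We use a related construction with exponentially many coordinates. It requires a carefully chosen tail element.

**Theorem 7.** *Suppose that $A$ is not semilattice-like and $\mathcal V$ is not congruence modular. There are a finite $E\in\mathcal V$, a cover $0\prec\beta$, a $(0,\beta)$-minimal set $U$, distinct elements $b,b'$ of one trace of $U$, and an element $t$ of its tail, such that:*
i) *some binary polynomial $\sqcap$ satisfies $t\sqcap t=t$ and $b\sqcap b=b\sqcap t=t\sqcap b=b$;*
ii) *some unary polynomials $g,h$ satisfy $g(b)=b'$, $h(b)=h(b')=b$ and $g(t)=h(t)=t$.*

*Proof.* By R3 and R4, there are $E$, $0\prec\beta$ and a minimal set $U=e(E)$ with nonempty tail. The tail consists of the singleton $\beta|_U$-classes. By R4:

$(*)$ A unary polynomial preserving $U$ is either constant on every trace, or permutes $U$ and hence preserves both body and tail.

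Choose congruences $\rho\prec\tau$ such that $\tau$ relates a body element to a tail element and $\rho$ does not. Connect such a pair by steps in $\rho$ and steps inside $(\rho,\tau)$-traces, and apply $e$. Some step now goes from a body element $b$ to a tail element $t$. It is not in $\rho$, so by R4 the elements $b,t$ lie in one $(\rho,\tau)$-trace. If $(0,\beta)$ has type **3** or **4**, we name its trace so that $b=0$.

(i) By R3 and R5, it suffices to rule out $\mathsf C(\tau,\tau;\rho)$. Assume that it holds.

If $(0,\beta)$ has type **3** or **4**, then $b\vee t=t\vee t$. The term condition gives $b=b\vee b\mathrel\rho t\vee b=t$, a contradiction.

If $(0,\beta)$ has type **2**, then $p(b,b,t)=p(t,t,t)$ gives $p(t,t,b)\mathrel\rho b$. So $f_0(z)=p(z,t,b)$ sends $t$ into the body, and by $(*)$ it is constant on traces. It preserves $K=U\cap b/\tau$. It is injective on $K/\rho$, by the term condition and $p(z,b,b)=z$. Some positive iterate $f_1$ of $f_0$ is therefore the identity on $K/\rho$. In particular, $f_1(b)$ lies in the body. Put
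$$f(z)=p(z,f_1(z),b).$$
On the trace of $b$ this equals $p(z,f_1(b),b)$, which is injective by R6. So $f$ permutes $U$. But $f(t)\mathrel\rho p(t,t,b)\mathrel\rho b$, so $f(t)$ lies in the body, contradicting $(*)$.

(ii) In types **3** and **4**, take $b'=1$, $g(z)=z\vee1$ and $h(z)=z\wedge0$. Then $g(t)\mathrel\beta t\vee0=t$ and $h(t)\mathrel\beta t\wedge1=t$. Both are equalities because $t$ is in the tail.

In type **2**, take any $b'\ne b$ in the trace of $b$ and put $g(z)=p(z,b,b')$. Then $g(b)=b'$, and $g(t)\mathrel\beta p(t,b,b)=t$ gives $g(t)=t$. Composing with $e$, we may assume that $\sqcap$ takes values in $U$. Put $h(z)=z\sqcap z$, so that $h(b)=b$ and $h(t)=t$. Neither $z\sqcap b$ nor $b\sqcap z$ permutes $U$, so $b'\sqcap b=b=b\sqcap b'$. From $b\sqcap b=b\sqcap b'$ and $\mathsf C(\beta,\beta;0)$ we obtain $h(b')=b'\sqcap b=b$. ∎

**Theorem 8.** *Under the assumptions of Theorem 7, $d(n)\ge2^k-1$ whenever $n\ge|E|+2k$.*

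*Proof.* Let $X=\{0,1\}^k$. Let $B\le E\times(E/\beta)^X$ be generated by the tuples $\bar a=(a;a/\beta,\dots,a/\beta)$ and by $2k$ elements $w_{ij}$. The first coordinate of $w_{ij}$ is $b$. Its coordinate at $x\in X$ is $t/\beta$ if $x_i=j$, and $b/\beta$ otherwise. Polynomials of $E$ act coordinatewise as polynomials of $B$.

For $y\in X$, put
$$b_y=w_{1y_1}\sqcap\dots\sqcap w_{ky_k},\qquad b'_y=g(b_y).$$
Both equal $t/\beta$ at $y$ and $b/\beta$ elsewhere on $X$. Their first coordinates are $b$ and $b'$.

Given $Y\subseteq X$, let $B_Y$ be the projection of $B$ onto the first coordinate and $Y$. In $B_Y$ we have $b_y=\bar b$ for $y\notin Y$. Let
$$\delta=\mathrm{Cg}^{B_Y}\{(b_y,b'_y):y\in Y\}.$$
Elements related by $\delta$ agree on $Y$.

We claim that $(\bar b,\bar b')\notin\delta$. Otherwise, join the two elements by a chain of polynomial images of the generating pairs, apply $e$, and take a nontrivial step. This gives $y\in Y$ and a polynomial $f$ of $E$, with values in $U$, such that $f(b_y,\mathbf w)\ne f(b'_y,\mathbf w)$ and both elements equal $b/\beta$ on $Y$. They must differ in the first coordinate, so
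$$f(b,b,\dots,b)\ne f(b',b,\dots,b).$$
Define a unary polynomial $f'(z)$ of $E$ from $f(z,\mathbf w)$ by replacing $w_{ij}$ with $h(z)$ if $y_i=j$, and with $b$ otherwise. The displayed inequality says that $f'(b)\ne f'(b')$, so $f'$ permutes $U$. However, $f'(t)/\beta$ is the coordinate at $y$ of $f(b_y,\mathbf w)$, which is $b/\beta$. So $f'(t)$ is in the body, contradicting $(*)$.

Choose $\theta\ge\delta$ maximal omitting $(\bar b,\bar b')$. If $\bar b\mathrel\theta b_y$ for some $y\in Y$, then applying $g$ gives $\bar b'\mathrel\theta b'_y$, and hence
$$\bar b\mathrel\theta b_y\mathrel\delta b'_y\mathrel\theta\bar b',$$
which is impossible. The preimage of $\theta$ in $B$ thus contains $(\bar b,b_y)$ exactly when $y\notin Y$. Theorem 1(i) applies. ∎

**Theorem 9.** *Let $A$ be a finite algebra with at least two elements that is not semilattice-like.*
i) *If $c(A)=c<\infty$, then $d(n)=\Theta(n^c)$ and $\log\mathrm{at}(n)=\Theta(n^c)$.*
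ii) *If $c(A)=\infty$, then $d(n)\ge2^{\Omega(n)}$.*

*Proof.* (i) Theorem 4 gives the upper bounds. For $c=1$, the lower bound is Theorem 1(ii). For $c\ge2$, minimality of $c$ and Theorem 2 give a subdirectly irreducible section $S$ such that $\nu_S$ has a $c$-fork. Apply Theorem 6 with $k=c$ and $s=\lfloor n/(c|A|^2)\rfloor$.

(ii) If $\mathcal V$ is not congruence modular, use Theorem 8. Otherwise, for every $k\ge2$ there is a subdirectly irreducible section $S$ such that $\nu_S$ has a $k$-fork. Apply Theorem 6 with $s=2$ and $k=\lfloor n/(2|A|^2)\rfloor$. ∎

## 4 The freest model and consistency

### 4.1 Generalization of the freest model

Part (i) below combines the interpolation idea behind small free spectra [6, 7] with the usual analysis of the closure algorithm [21].

**Theorem 10.**
i) *If $\mathcal V$ is congruence modular and $A$ is $k$-supernilpotent, the freest model of the positive duples among $m$ examples has expected error $O(n^k/m)$, for every target and distribution.*
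ii) *If $A$ is any finite algebra whose congruence $1$ has a $k$-fork for every $k\ge2$, the freest model needs $2^{\Omega(n)}$ examples to reach error $1/2$, for some distribution and some target consisting of one atom.*

*Proof.* (i) Fix $o\in A$. Let $W$ be the set of assignments $C\to A$ that send all but at most $k$ constants to $o$. Terms that agree on $W$ agree everywhere. Indeed, if an assignment has more than $k$ values different from $o$, switch $k+1$ of them to $o$ in all possible ways. The two terms give cubes in $M_{k+1}(1)$, which agree off the top by induction and at the top by Theorem 2.

Thus $F_n\le A^W$, with $|W|=O(n^k)$. In a modular lattice, the length of $[\alpha\wedge\beta,1]$ is at most the sum of the lengths of $[\alpha,1]$ and $[\beta,1]$. So chains of models have length at most $\ell=|A||W|$.

The freest model is contained in the target, so it errs only on positive duples. Among $m+1$ examples, call a positive one *essential* if it is outside the congruence generated by the other positive ones. Adding the essential examples one at a time gives a strictly increasing chain, so there are at most $\ell$ of them. By symmetry, the expected error is at most $\ell/(m+1)$.

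(ii) Take $B\le A^X$ from Theorem 5, with $\nu=1$, $s=2$ and $k=\lfloor n/(2|A|^2)\rfloor$. Pull everything back to $F_n$, and let $r_y$ be a duple whose sides differ exactly at $y$. Fix $z\in X$ and let the target be an atom above $\eta_z$. Use the uniform distribution on the $r_y$ with $y\ne z$, all of which are positive. If $r_y$ has not been drawn, the freest model lies below $\eta_y$ and omits $r_y$. The error is therefore at least $1-m/(2^k-1)$. ∎

### 4.2 Hardness of consistency

A set of axioms $R=R^+\cup R^-$ is *consistent* if no duple of $R^-$ lies in $\mathrm{Cg}(R^+)$. Its models may have arbitrarily large irreducible components, in which the constants do not take the intended values. We recover a truth assignment from centralizers instead.

**Theorem 11.** *Let $\mathcal V$ be congruence modular and contain a finite subdirectly irreducible algebra $S$ with $\nu_S\ne1$. Then consistency is NP-hard, even with one negative duple and terms of bounded size.*

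*Proof.* By Theorem 3, we can choose $S$ so that $|S/\nu_S|$ is as large as possible. Fix $u\ne v$ with $u\mathrel{\mu_S}v$, and fix $s_0,s_1\in S$ in different $\nu_S$-classes. We use the following observation.

$(**)$ Let $D\in\mathcal V$ be finite, with $S\le D$, and let $\theta$ be maximal omitting $(u,v)$. Then $\sigma(\theta)|_S\le\nu_S$, and every $\sigma(\theta)$-class meets $S$.

Indeed, $\theta|_S=0$ and $\theta^*|_S\ge\mu_S$. Restricting the term condition to $S$ gives the first assertion. Hence $S$ meets at least $|S/\nu_S|$ classes of $\sigma(\theta)$, and by the choice of $S$ there are no others.

*The axioms.* Take a nonempty 3-CNF formula in variables $y_1,\dots,y_N$, with three distinct variables in each clause. The constants are the $y_i$ and the elements of $S$.

For each clause, let $Z$ be the set of its seven satisfying assignments. Map the free algebra on $S$ and the three variables into $S^Z$ by
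$$\pi(s)=\bar s\quad(s\in S),\qquad\pi(y_i)=(s_{z(i)})_{z\in Z}.$$
Put the kernel of $\pi$ into $R^+$. Up to renaming variables, this is one of eight fixed finite lists of duples. Let $R^-=\{(u,v)\}$.

If an assignment $z$ satisfies the formula, the homomorphism to $S$ that fixes $S$ and sends $y_i$ to $s_{z(i)}$ gives a model of $R$.

*Decoding a model.* Suppose that $R$ is consistent, and let $D$ be the quotient of the free algebra by $\mathrm{Cg}(R^+)$. The axioms include the operation tables of $S$, and $u\ne v$ in $D$, so $S\le D$. Choose $\theta$ maximal omitting $(u,v)$. By $(**)$, each $y_i$ is $\sigma(\theta)$-related to some $a_i\in S$. Declare $y_i$ true exactly when $a_i\mathrel{\nu_S}s_1$.

Fix a clause and let $P\le S^Z$ be the image of $\pi$, identifying $S$ with the diagonal. There is a homomorphism $\psi:P\to D$ that fixes $S$ and sends $\pi(y_i)$ to $y_i$. Extend $\psi^{-1}(\theta)$ to a congruence $\theta'$ of $P$ that is maximal omitting $(u,v)$. Put $\sigma'=\sigma(\theta')$ and $\tau=\mathrm{Cg}^P(u,v)$, so that $\theta'\vee\tau$ is the cover of $\theta'$.

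Pulling back the term condition gives $[\psi^{-1}(\sigma(\theta)),\tau]\le\theta'$. By R1,
$$\psi^{-1}(\sigma(\theta))\le\sigma'.\tag{3}$$

Let $\nu_z$ be the preimage of $\nu_S$ at coordinate $z$. We claim that $\nu_z\le\sigma'$ for some $z\in Z$. Suppose not. If $\lambda\le\tau$ and $\lambda\not\le\theta'$, then $\theta'\vee\lambda$ is the cover of $\theta'$, so $[\nu_z,\lambda]\not\le\theta'$. On the other hand, $[\nu_z,\lambda]\le\lambda\wedge\eta_z$, because $\tau$ projects into $\mu_S$. Starting from $\tau$ and taking the commutator with each $\nu_z$ in turn, we obtain a congruence below $\bigwedge_z\eta_z=0$ that is not below $\theta'$. This proves the claim.

For this $z$ and each variable $y_i$ of the clause, **Equation 3** gives
$$a_i\mathrel{\sigma'}\pi(y_i)\mathrel{\sigma'}s_{z(i)}.$$
By $(**)$ applied to $P$, we have $a_i\mathrel{\nu_S}s_{z(i)}$. Our assignment therefore agrees with $z$ and satisfies the clause. ∎

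### 4.3 The dichotomy

**Theorem 12.** *Let $A$ have finitely many operations and not be semilattice-like. Suppose that $d(n)$ is bounded by a polynomial.*
i) *If $A$ is $k$-supernilpotent, the freest model has expected error $O(n^k/m)$ and consistency is in P.*
ii) *If $A$ is not supernilpotent, the freest model needs $2^{\Omega(n)}$ examples and consistency is NP-hard.*

*Proof.* By Theorem 9, $c=c(A)$ is finite. In particular, $\mathcal V$ is congruence modular.

(i) The error bound is Theorem 10(i). By Theorem 2, $A$ is solvable, so it has a Mal'cev term by R1. Hence $\mathrm{Cg}(R^+)$ is the subalgebra of $F_n^2$ generated by $R^+$ and the pairs $(x,x)$ with $x\in C$. The embedding $F_n\le A^W$ of Theorem 10 can be evaluated in polynomial time. Each negative duple can thus be tested using R7.

(ii) Theorems 2 and 10(ii) give the first assertion. The congruence $1$ of $A$ has a $(c+1)$-fork, which remains a fork in some subdirectly irreducible quotient $S$. Since $\nu_S$ has no such fork, $\nu_S\ne1$. Theorem 11 applies. ∎

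Semilattices escape this dichotomy. They have $2^n-2$ atoms, and their consistency problem is solved in polynomial time by the dual construction of [1]. Theorem 10(ii) applies to them, since $x_1\wedge\dots\wedge x_k$ and the constant cube $0$ form a fork.

## 5 Semilattice-like algebras

We borrow from McKenzie [5] the use of a flat semilattice to simulate a machine, a join that is switched on by halting, and the analysis of a minimal element of the monolith. We add bits that turn long products into exponentially many independent duples, and marks that control their number.

### 5.1 Definitions

Let $M$ be a deterministic Turing machine with a two-way infinite tape, initial state $q_0$ and halting state $q_h$. Each cell holds a read-only *mark* in $\{0,1\}$ and a work symbol, initially blank. Instructions have the form $(q,\epsilon,a)\mapsto(q',a',\text{left or right})$, where $\epsilon$ is the mark.

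A word of marks is *unsafe* if $M$, started at some cell of the word, halts without leaving it. Otherwise it is *safe*.

For *views* $v,v'\in\{1,0,-1\}$, write $v\to v'$ if $(v,v')$ is one of
$$(1,1),\quad(1,0),\quad(0,-1),\quad(-1,-1).$$

**Definition 4. The algebra $A_M$.** Its elements are $\bot$, $\top$, the *letters* $L(v,\epsilon,b)$, the *states* $P(v,b)$, and the *controls* $H$ and $Q(q,\gamma,v)$. Here $v$ is a view, $\epsilon,b\in\{0,1\}$, $q$ is a machine state and $\gamma$ is a work symbol. The operations take the value $\bot$ except as follows:

- $x\wedge x=x$.
- For $v\to v'$, we have $P(v,b)\cdot_0L(v',0,b')=P(v',b)$ and $P(v,b)\cdot_1L(v',1,b')=P(v',bb')$.
- $\mathrm{top}(P(v,0))=\top$.
- $\mathrm{start}(L(v,\epsilon,b))=Q(q_0,\text{blank},v)$ and $\mathrm{halt}(Q(q_h,\gamma,v))=H$.
- For each instruction $I:(q,\epsilon,a)\mapsto(q',a',\text{direction})$,
$$\mathrm{step}_I\big(Q(q,\gamma,v),L(v,\epsilon,b),L(v',\epsilon',b')\big)=Q(q',\gamma',v').$$
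This requires $v\to v'$ for a right move and $v'\to v$ for a left move. If $v=0$, it also requires $\gamma=a$, and then $\gamma'=a'$. Otherwise $\gamma'=\gamma$.
- $J(w,x,y,z)=x$ if $x\in\{y,z\}$ and either $w=H$ or $x$ is a control.

The operation $\wedge$ is a semilattice operation. On the subalgebra $\{\bot,\top\}$ all other operations are constant, so idempotent terms act there as semilattice terms. Hence $A_M$ is semilattice-like.

A tuple is *full* if none of its coordinates is $\bot$. A full value of $\wedge$ or $J$ equals one of the arguments. A full value of any other operation requires full arguments.

### 5.2 Theorems

**Theorem 13.** *Suppose that a safe word of length $k$ has $r\ge1$ marks equal to $1$. Then $d(n)\ge s^r-1$ whenever $n\ge2+k+rs$.*

*Proof.* Let $\omega$ be the word, and let $W$ be the set of functions from $\{j:\omega_j=1\}$ to $[s]$. For nonempty $Y\subseteq W$, let $B\le A_M^{[k]\times Y}$ be generated by $\bar\top$, the constant tuple $g=\overline{P(1,1)}$, and the tuples
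$$\begin{aligned}
\ell_j(x,w)&=L(\mathrm{sgn}(x-j),0,1)&&(\omega_j=0),\\
\ell_{j,i}(x,w)&=L(\mathrm{sgn}(x-j),1,\mathbf 1_{w(j)=i})&&(\omega_j=1,\ i\in[s]).
\end{aligned}$$
These last generators are the only full tuples of letters in $B$.

Every full tuple of $Q$-controls has the form
$$(x,w)\mapsto Q(q,\gamma_x,\mathrm{sgn}(x-j)),$$
where state $q$, tape $\gamma$ and head position $j$ form a configuration reached by $M$ within $\omega$. This holds for values of $\mathrm{start}$. In a full value of $\mathrm{step}_I$, the second argument must be a letter at position $j$, which checks the mark. The coordinate $x=j$ checks the work symbol. Finally, $\mathrm{sgn}(x-j)\to\mathrm{sgn}(x-j')$ holds for all $x\in[k]$ only if $j'=j+1$, which checks the move. Since $\omega$ is safe, $\bar H\notin B$.

Let $Z$ consist of the tuples in $B$ with a coordinate that is $\bot$ or a control. All values of $\mathrm{start}$, $\mathrm{step}_I$ and $\mathrm{halt}$ lie in $Z$. So do all values of $J$, because $\bar H\notin B$. The other operations have a value in $Z$ whenever an argument is in $Z$. Collapsing $Z$ to a point is therefore a congruence. Extend it to a congruence $\theta$ that is maximal omitting $(\bar\top,\bar\bot)$.

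For $w\in W$, let $p_w$ be the term that multiplies $g$ successively by one letter at each position $1,\dots,k$, choosing $\ell_{j,w(j)}$ when $\omega_j=1$. Its value at $(x,w')$ is $P(\mathrm{sgn}(x-k),\mathbf 1_{w=w'})$. Thus $\mathrm{top}(p_w)$ lies in $Z$ if $w\in Y$ and equals $\bar\top$ otherwise.

The duples $(\mathrm{top}(p_w),\bar\top\wedge g)$ are given by terms that do not depend on $Y$, and $\theta$ contains exactly those with $w\in Y$. Apply Theorem 1(i) in $F_n$. ∎

**Theorem 14.** *Let $\theta$ be an atom for $A_M$. Either $|F_n/\theta|\le|A_M|$, or $F_n/\theta$ is a quotient of some $B\le A_M^X$ with $n$ generators and*
$$|F_n/\theta|\le n+2+\Pi.$$
*Here $\Pi$ is the number of full tuples that are left-associated products $g\cdot_{\epsilon_1}\ell_1\cdots\cdot_{\epsilon_k}\ell_k$ of generators with $\epsilon_1\dots\epsilon_k$ safe.*

*Proof.* Embed $F_n$ in a finite power of $A_M$, and choose a minimal set $X$ of coordinates with $\eta_X\le\theta$. Let $B$ be the projection onto $X$, and regard $\theta$ as a congruence of $B$. We may assume $|X|\ge2$.

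Order $B$ by $\wedge$. There are pairs $(p,p')\in\theta^*\setminus\theta$ with $p'<p$: compare the two sides of any pair in $\theta^*\setminus\theta$ with their meet. Choose one with $p$ minimal. No $z<p$ is $\theta$-related to $p$, since $(z,z\wedge p')$ would contradict minimality.

For each $x\in X$, minimality of $X$ gives $(p,p')\in\theta\vee\eta_{X\setminus\{x\}}$. Meeting a connecting chain with $p$ puts the chain inside ${\downarrow}p=\{z\in B:z\le p\}$. Its first nontrivial step lowers only coordinate $x$. Thus $p$ is full. It is then maximal in $B$, and its $\theta$-class is $\{p\}$. Every congruence having $\{p\}$ as a class lies below $\theta$, since its join with $\theta$ omits $(p,p')$.

We claim that $p$ is not a value of $J$. Otherwise, for some $w$, the polynomial $J(w,p,y,z)$ is the join on ${\downarrow}p$. This set is then a lattice whose operations are polynomials of $B$. Congruences of a lattice distribute. Restricting to ${\downarrow}p$ and taking distinct $x,x'\in X$, we obtain
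$$(p,p')\in(\theta\vee\eta_{X\setminus\{x\}})\wedge(\theta\vee\eta_{X\setminus\{x'\}})=\theta,$$
a contradiction. It follows that $\bar H\notin B$ and that $p$ is not a tuple of controls.

Let $N$ be the smallest set that contains $p$ and contains the arguments whenever a value of $\mathrm{top}$, $\cdot_0$ or $\cdot_1$ lies in $N$. Its members are full, and those other than $p$ are tuples of states or tuples of letters. None is a value of $J$, $\mathrm{start}$, $\mathrm{step}_I$ or $\mathrm{halt}$. Also, $y\wedge z\in N$ implies $y=z\in N$. Collapsing $B\setminus N$ is therefore a congruence with $\{p\}$ as a class. Hence $|B/\theta|\le|N|+1$.

By induction on terms, each member of $N$ is a generator, $\bar\top$, or a full product $g\cdot_{\epsilon_1}\ell_1\cdots\cdot_{\epsilon_k}\ell_k$ of generators. It remains to show that the word of such a product is safe.

Otherwise, follow a halting run within the word. Apply $\mathrm{start}$ to the letter at the initial cell, apply $\mathrm{step}_I(\,\cdot\,,\ell_j,\ell_{j\pm1})$ for each move, and finish with $\mathrm{halt}$. In each coordinate, the views of the letters satisfy $v_1\to\dots\to v_k$, so at most one is $0$. If $v_j=0$, the control in that coordinate records the work symbol of cell $j$ and passes every test. If no view is $0$, no work symbol is tested. The result is $\bar H$, a contradiction. ∎

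**Theorem 15.**
i) *From a Turing machine $T$ one can compute a finite semilattice-like algebra such that $d(n)$ is bounded by a polynomial if $T$ halts on the blank tape, and $d(n)\ge2^{\Omega(n)}$ otherwise. In particular, it is undecidable whether atoms generalize.*
ii) *There is a finite semilattice-like algebra with $d(n)=n^{\Theta(\log n)}$.*

*Proof.* An atom is determined by the operation tables of its quotient and the images of the constants. The operations of $A_M$ have arity at most four. So if all these quotients have at most $K\ge n$ elements, then
$$d(n)\le\log_2\mathrm{at}(n)=O(K^5).\tag{4}$$

(i) Let $M$ run $T$ and ignore the marks. If $T$ halts, safe words have bounded length. Theorem 14 and **Equation 4** then give a polynomial bound. Otherwise every word is safe, and Theorem 13 with the word $1^k$ and $s=2$ gives the exponential bound.

(ii) Let $M$ proceed in stages $L=2,3,\dots$. At stage $L$ it reads the $L$ cells beginning at its initial cell, using no other cells, and halts if more than $1+\log_2L$ of their marks are $1$. A word is safe exactly when none of its factors violates this bound.

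The word of length $k$ with ones at positions $1,2,4,\dots$ is safe, since a factor containing positions $2^i$ and $2^j$, with $i\le j$, has length at least $2^{j-i}$. Theorem 13 with $k=s=\lfloor\sqrt n\rfloor$ gives $d(n)\ge n^{\Omega(\log n)}$.

For the upper bound, the proof of Theorem 14 shows that every full product has a safe word. Represent each tuple counted by $\Pi$ by a shortest product, so that its partial products are distinct. During a run of multiplications $\cdot_0$, the partial product is determined by its last letter. Each such run therefore has length at most $n$. If $\cdot_1$ occurs $r$ times, safety gives
$$r\le1+\log_2\big((r+1)(n+1)\big),$$
so $r=O(\log n)$. The value of the product is determined by $g$, its last letter, and the $r$ letters used with $\cdot_1$. Thus $\Pi\le n^{O(\log n)}$, and **Equation 4** finishes the proof. ∎
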